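\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Xs}{X_{\star}}
\newcommand{\Ss}{S_{\star}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Scaled Gradient Descent for Tensor Robust PCA:\\ A Short Proof without Factor Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled gradient descent (ScaledGD) separates a low-rank tensor from sparse corruptions at a linear rate that does not depend on the condition number. We give a short proof of this guarantee, Theorem~1 of \citet{Wu}. The product of the two factors obeys a closed recursion, so the factors never have to be aligned with the ground truth. We also show that the printed hypotheses force the corruption to vanish. We therefore prove both the printed theorem and a version that permits nonzero corruptions. The latter has the printed rate $1-0.6\eta$ for step sizes $\eta\le 10/13$. For larger steps it has the rate $2\eta-1$, which an explicit example shows to be optimal.
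\end{abstract}

\section{Introduction}

Multiway data are often modeled as a low-rank tensor with a few grossly wrong entries. Tensor robust principal component analysis (RPCA) asks for the two summands in
\[
Y=\Xs+\Ss\in\mathbb{R}^{n_1\times n_2\times n_3},
\]
where $\Ss$ is sparse and $\Xs$ has low rank under the tensor singular value decomposition (t-SVD).

\subsection{ScaledGD for Tensor RPCA}

The algorithm of \citet{Wu} keeps a factored estimate $X_t=L_tR_t^H$. It alternates soft thresholding of the residual with a preconditioned gradient step on the factors. Theorem~1 of that paper, which is our subject, asserts linear convergence in the Frobenius and entrywise norms.

Its proof measures the factors by a distance that involves a minimization over all invertible alignment tensors. One must show that the optimal alignment exists, derive its optimality condition, and bound its movement between iterations. One must also compare the distance with the Frobenius error in both directions, estimate a long trace expansion, and solve two coupled inequalities at initialization.

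\subsection{Main Contributions}

Our proof needs none of these steps. Put $W_t=\Ss-S_{t+1}$, where $S_{t+1}$ is the current sparse estimate. Multiplying the two factor updates gives
\begin{equation}\label{eq:intro}
X_{t+1}=Z_tX_t^{\dagger}Z_t,\qquad Z_t=(1-\eta)X_t+\eta\Xs+\eta W_t .
\end{equation}
Now project away from the column space of $\Xs$. This removes $\Xs$ from the left factor $Z_t$, while $X_t^{\dagger}Z_t$ has norm close to one. The row bounds needed for thresholding then contract in one line. The Frobenius bound follows by expanding the same identity.

\paragraph{Theoretical guarantees.}
\begin{itemize}
\item \emph{The printed theorem.} We prove it with its constants and for all its step sizes $\frac14\le\eta\le\frac89$ (Theorem~\ref{thm:printed}). Taken literally, it is degenerate: its limit on the corruptions in each mode-3 tube forces $\Ss=0$.
\item \emph{Nonzero corruptions.} The original proof never uses that limit, so the substantive claim is the theorem without it. We prove this under weaker assumptions and with smaller error constants, correcting the rate for $\eta>\frac{10}{13}$ (Theorem~\ref{thm:main}). For $\eta\le\frac34$ the proof is the short argument above. This already exceeds the range $\eta\le\frac23$ on which the original contraction estimate is justified. One further lemma treats $\eta>\frac34$.
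\item \emph{Sharpness.} The correction is necessary and best possible (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Work}

\paragraph{Analyses of the factors.} The aligned distance is due to \citet{TMC}. \citet{CLY} combined it with soft thresholding for matrix RPCA, and \citet{Wu} carried their argument over to the t-SVD. \citet{Feng} study the same algorithm for the Fourier transform. They count corruptions per slice, as we do in Theorem~\ref{thm:main}.

\paragraph{Analyses of the product.} We claim no novelty for multiplying out the updates. For matrix sensing, \citet{LH} bound $\|X_t-\Xs\|$ directly before passing to the aligned distance. Our contribution is to obtain the row and entrywise bounds, and hence the whole theorem, from the factored form \eqref{eq:intro}.

Several ingredients are borrowed. The support property of soft thresholding is from \citet{CLY}. Entrywise induction with decaying thresholds, together with the spectral bound for sparse matrices, appears in \citet{Net}. The quadratic bound on the normal part of the error appears in \citet{Wei}. Projecting away from the signal subspace is familiar from the noisy power method \citep{HP}. We prove all the versions that we use.

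\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} sets up the induction, and Section~\ref{sec:end} concludes. Appendices~\ref{app:tech} and~\ref{app:main} contain the main proof. Appendix~\ref{app:large} concerns only step sizes above $\frac34$.

\section{Notations and Preliminaries}\label{sec:prelim}

Fix $\Phi\in\mathbb{C}^{n_3\times n_3}$ with $\Phi\Phi^H=\Phi^H\Phi=\ell I$ and $\ell>0$. Given a tensor $A$, apply $\Phi$ to each tube $A(i,j,:)$ and call the resulting frontal slices $\bar A^{(1)},\dots,\bar A^{(n_3)}$. Let $\bar A$ be the block diagonal matrix with these blocks. The t-product, conjugate transpose and t-SVD are the blockwise matrix operations on $\bar A$ \citep{KKA}. We write the t-product as juxtaposition.

Ranks, singular values, the pseudoinverse $A^{\dagger}$ and the spectral norm $\|A\|$ refer to $\bar A$. Entries, supports, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{2,\infty}=\max_i\|A(i,:,:)\|_F$ refer to the tensor. The two views are linked by
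\begin{equation}\label{eq:parseval}
\|A(i,j,:)\|_2^2=\ell^{-1}\sum_k|\bar A^{(k)}_{ij}|^2 .
\end{equation}
We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, and $P^\perp=I-P$ for an orthogonal projection $P$. Soft thresholding acts on each entry by $\cT_\zeta(z)=\sgn(z)\max(|z|-\zeta,0)$. Iterates may be complex, in which case $\sgn z=z/|z|$ for $z\ne0$.

\section{Main Results}\label{sec:main}

\subsection{Models and Assumptions}

Let $\Xs\neq0$ have compact t-SVD $U_\star G_\star V_\star^H$. Put $r_k=\rank\bar X_\star^{(k)}$ and $s_r=\sum_kr_k$. Let $\sigma$ be the smallest nonzero singular value of $\Xs$, and put $\kappa=\|\Xs\|/\sigma$.

\begin{definition}[Incoherence]
The tensor $\Xs$ is $\mu$-incoherent if
\[
\|U_\star\|_{2,\infty}^2\le\frac{\mu s_r}{n_1n_3\ell}\qquad\text{and}\qquad\|V_\star\|_{2,\infty}^2\le\frac{\mu s_r}{n_2n_3\ell}.
\]
\end{definition}
The projections $P=\Xs\Xs^{\dagger}$ and $Q=\Xs^{\dagger}\Xs$ obey the same respective bounds, because $P=U_\star(U_\star^HP)$ and $Q=V_\star(V_\star^HQ)$.

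\begin{definition}[Sparsity]
A tensor is \emph{$\alpha$-sparse} if at most a fraction $\alpha$ of the entries are nonzero in each tube of each of the three modes. It is \emph{$\alpha$-slice-sparse} if this holds in each horizontal slice $(i,:,:)$ and each lateral slice $(:,j,:)$.
\end{definition}
The first notion is that of \citet{Wu}, and it implies the second.

\subsection{Tensor RPCA}

The algorithm sets $S_0=\cT_{\zeta_0}(Y)$ and computes the truncated t-SVD $U_0G_0V_0^H$ of $Y-S_0$. Starting from $L_0=U_0G_0^{1/2}$ and $R_0=V_0G_0^{1/2}$, and writing $X_t=L_tR_t^H$, it iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
S_{t+1}&=\cT_{\zeta_{t+1}}(Y-X_t), & D_t&=X_t+S_{t+1}-Y,\\
L_{t+1}&=L_t-\eta D_tR_t(R_t^HR_t)^{-1},\quad & R_{t+1}&=R_t-\eta D_t^HL_t(L_t^HL_t)^{-1}.
\end{aligned}
\end{equation}
For a given rate $\rho$, the thresholds satisfy
\begin{equation}\label{eq:zeta}
\|\Xs\|_\infty\le\zeta_0\le2\|\Xs\|_\infty,\qquad\zeta_{t+1}=3\beta\rho^t,\qquad\beta:=\frac{\mu s_r\sigma}{n_3\sqrt{n_1n_2\ell}}.
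\end{equation}

Block $k$ of each factor has $r_k$ columns. When all $r_k$ are equal, this is exactly Algorithm~1 of \citet{Wu}. Otherwise it is the reading presupposed by the proof there, which inverts $G_\star$ and uses $\rank(X_0-\Xs)\le2s_r$. Theorem~\ref{thm:printed} also holds if every block has $\max_kr_k$ columns and the singular preconditioners are pseudoinverted.

\paragraph{Theoretical guarantees.} We begin with the printed statement.

\begin{theorem}[\citealp{Wu}, Theorem 1]\label{thm:printed}
Assume that $\Xs$ is $\mu$-incoherent and $\Ss$ is $\alpha$-sparse, with
\begin{equation}\label{eq:alpha}
\alpha\le\frac{n_3\sqrt{(n_1\wedge n_2)n_2}}{10^4\mu s_r^{1.5}\kappa(n_1+n_2n_3)}\wedge\frac{n_3}{10^5\mu^2s_r^2\kappa^2}.
\end{equation}
Take $\frac14\le\eta\le\frac89$ and $\rho=1-0.6\eta$. For all $t\ge1$, we have $\supp S_t\subseteq\supp\Ss$ and
\[
\|X_t-\Xs\|_F\le\frac{0.03\sigma}{\sqrt\ell}\rho^t,\quad\|X_t-\Xs\|_\infty\le3\beta\rho^t,\quad\|S_t-\Ss\|_\infty\le6\beta\rho^{t-1}.
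\]
\end{theorem}

These hypotheses imply $\alpha n_3<1$, so no mode-3 tube can contain a corruption (Appendix~\ref{app:thms}). Better constants would not help. For the Fourier transform with $n_1=n_2=n_3$, let $\Xs$ be the indicator tensor of $k\equiv i+j\pmod{n_3}$. It has $r_k=\kappa=1$ and $\mu=n_3$, and it is itself $1/n_3$-sparse. At $\alpha=1/n_3$, both $\Xs$ and $-\Xs$ can therefore produce $Y=0$.

The next theorem drops the tube constraints and the first bound in \eqref{eq:alpha}. For fixed $n_3,\mu,s_r,\kappa$, it allows a constant fraction of corrupted entries as $n_1,n_2\to\infty$.

\begin{theorem}\label{thm:main}
Assume that $\Xs$ is $\mu$-incoherent and $\Ss$ is $\alpha$-slice-sparse, with $\alpha\le n_3/(10^5\mu^2s_r^2\kappa^2)$. Take $\frac14\le\eta\le\frac89$ and $\rho=(1-0.6\eta)\vee(2\eta-1)$. The iteration is well defined. For all $t\ge1$, we have $\supp S_t\subseteq\supp\Ss$ and
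\[
\|X_t-\Xs\|_F\le\frac{0.02\sigma}{\sqrt\ell}\rho^t,\quad\|X_t-\Xs\|_\infty\le0.1\beta\rho^t,\quad\|S_t-\Ss\|_\infty\le3.1\beta\rho^{t-1}.
\]
\end{theorem}

This is the printed rate precisely when $\eta\le\frac{10}{13}$. Beyond that point no smaller rate is possible.

\begin{proposition}\label{prop:sharp}
Let $\frac{10}{13}<\eta\le\frac89$ and $0<\rho<2\eta-1$. There is an instance with $n_3=\ell=\mu=s_r=\kappa=\sigma=1$ and an $\alpha$-slice-sparse $\Ss$ satisfying \eqref{eq:alpha}, such that $\|X_t-\Xs\|_F>0.03\rho^t$ for some $t$.
\end{proposition}

The original argument misses this obstruction because its bound on the term $\mathfrak R_1$ discards a nonnegative quantity multiplied by $-\eta(2-3\eta)$. That step requires $\eta\le\frac23$. Our example also contradicts Theorem~1 of \citet{CLY} for $\eta>\frac{10}{13}$.

\section{Proof Outline}\label{sec:outline}

\subsection{The Recursion for the Product}

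\begin{lemma}\label{lem:product}
Suppose that $L_t$ and $R_t$ have full column rank. Put $Z_t=X_t-\eta D_t$, $P_t=X_tX_t^{\dagger}$ and $Q_t=X_t^{\dagger}X_t$. Then
\begin{equation}\label{eq:product}
X_{t+1}=Z_tX_t^{\dagger}Z_t=X_t-\eta(P_tD_t+D_tQ_t)+\eta^2D_tX_t^{\dagger}D_t .
\end{equation}
\end{lemma}

\begin{proof}
The updates read $L_{t+1}=Z_tR_t(R_t^HR_t)^{-1}$ and $R_{t+1}^H=(L_t^HL_t)^{-1}L_t^HZ_t$. Multiply them and use $X_t^{\dagger}=R_t(R_t^HR_t)^{-1}(L_t^HL_t)^{-1}L_t^H$.
\end{proof}

\subsection{Proof Outline for Tensor RPCA}

Replacing $\Phi$ by $\Phi/\sqrt\ell$ leaves the tensors $X_t,S_t$ and the numbers $\mu,\kappa,\beta,\sigma/\sqrt\ell$ unchanged. We may also rescale $Y$ together with the thresholds. Hence we assume from now on that $\ell=\sigma=1$. By \eqref{eq:parseval}, $A$ and $\bar A$ then have the same Frobenius norm.

Put $\nu=\mu s_r/n_3$. Incoherence gives $s_r=\|P\|_F^2\le n_1\|P\|_{2,\infty}^2\le\nu$. Under the assumptions of either theorem we thus have
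\begin{equation}\label{eq:norm}
1\le s_r\le\nu,\qquad\beta=\frac{\nu}{\sqrt{n_1n_2}},\qquad\alpha n_3\nu^2\kappa^2\le10^{-5}.
\end{equation}

For a tensor with $m$ horizontal slices, let $\row{A}=\sqrt{m/\nu}\,\|A\|_{2,\infty}$. Incoherence becomes $\row{P}\vee\row{Q}\le1$. Define the seminorm
\[
d(A)=\row{P^\perp A}\vee\row{Q^\perp A^H},
\]
and note that $d(\Xs)=0$. Write $E_t=X_t-\Xs$ and $W_t=\Ss-S_{t+1}$, so that $D_t=E_t-W_t$. Our induction hypothesis is
\begin{equation}\tag{$\mathrm H_t$}
\|E_t\|_F\le0.02\rho^t\qquad\text{and}\qquad d(X_t)\le0.03\rho^t .
\end{equation}
All lemmas below are in the setting of Theorem~\ref{thm:main}.

\begin{lemma}[Local contraction]\label{lem:step}
Let $\lambda=(1-\eta)\vee|1-2\eta|$. If $(\mathrm H_t)$ holds, then the next iterate is well defined, and
\[
d(X_{t+1})\le0.03\rho^{t+1},\qquad\|E_{t+1}\|_F\le0.02(\lambda+0.05)\rho^t .
\]
In particular, $(\mathrm H_{t+1})$ holds if $\eta\le\frac34$.
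\end{lemma}

\begin{lemma}[Initialization]\label{lem:init}
We have $\|E_0\|_F\le1.2\cdot10^{-4}$ and $d(X_0)\le0.01$.
\end{lemma}

These two lemmas close the induction for $\eta\le\frac34$. For larger steps, $\lambda$ can equal $\rho$, and we sum an energy inequality over the iterations instead.

\begin{lemma}[Large step sizes]\label{lem:large}
If $\frac34<\eta\le\frac89$, then $(\mathrm H_0),\dots,(\mathrm H_t)$ imply $(\mathrm H_{t+1})$.
\end{lemma}

\section{Conclusions}\label{sec:end}

The recovery guarantee for tensor RPCA follows from the identity $X_{t+1}=Z_tX_t^{\dagger}Z_t$ and an induction on two norms of the error. The identity also displays the multipliers $1-\eta$ and $1-2\eta$ that govern the rate. We have not treated the separate completion and regression theorems of \citet{Wu}. Lemma~\ref{lem:product} holds for any residual $D_t$, so it may be useful there too.

\appendix

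\section{Technical Lemmas}\label{app:tech}

We use two elementary inequalities:
\begin{equation}\label{eq:rules}
\row{AB}\le\row{A}\|B\|,\qquad\|AB^H\|_\infty\le\beta\row{A}\row{B}.
\end{equation}
In the second, $A$ and $B$ have $n_1$ and $n_2$ horizontal slices, respectively. The first holds row by row in each block. For the second, \eqref{eq:parseval} and Cauchy--Schwarz bound the squared norm of the tube $(i,j)$ of $AB^H$ by
\[
\sum_k\|\bar A^{(k)}_{i,\cdot}\|_2^2\,\|\bar B^{(k)}_{j,\cdot}\|_2^2\le\|A\|_{2,\infty}^2\|B\|_{2,\infty}^2 .
\]
By incoherence, \eqref{eq:rules} gives $\row{PA}\le\|A\|$ and $\|PAQ\|_\infty\le\beta\|A\|$. In particular, $\|\Xs\|_\infty\le\kappa\beta$.

\begin{lemma}[Entrywise error]\label{lem:entry}
Let $\rank X\le s_r$, $E=X-\Xs$ and $0<x\le1$. Suppose that $\|E\|\vee d(X)\le0.03x$. Then $\rank X=s_r$, $\|X^{\dagger}\|\le1/(1-\|E\|)$, and
\[
\|E-P^\perp EQ^\perp\|_\infty\le0.09\beta x,\qquad\|P^\perp EQ^\perp\|_\infty\le0.001\beta x^2 .
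\]
Hence $\|E\|_\infty\le0.1\beta x$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the $s_r$-th singular value of $X$ is at least $1-\|E\|$. Since $P^\perp\Xs=0$ and $\Xs Q^\perp=0$,
\begin{align*}
E-P^\perp EQ^\perp&=PEQ+(P^\perp X)Q+P(XQ^\perp),\\
P^\perp EQ^\perp&=(P^\perp X)X^{\dagger}(XQ^\perp).
\end{align*}
By \eqref{eq:rules}, the entries of each of the first three terms are at most $0.03\beta x$ in modulus. Those of the last are at most $\beta(0.03x)^2/0.97$.
\end{proof}

\begin{lemma}[Thresholding]\label{lem:noise}
Suppose that $\|E\|_\infty\le\zeta$ and $\zeta+\|E\|_\infty\le3.1\kappa\beta x$. Put $S=\cT_\zeta(\Ss-E)$ and $W=\Ss-S$. Then $\supp S\subseteq\supp\Ss$, and
\[
\|W\|_\infty\le\zeta+\|E\|_\infty,\qquad\sqrt{s_r}\,\|W\|\le4\cdot10^{-5}x,\qquad d(W)\le0.01x .
\]
\end{lemma}

\begin{proof}
Thresholding sends entries of modulus at most $\zeta$ to zero and moves every entry by at most $\zeta$. This gives the first two claims, so $W$ is $\alpha$-slice-sparse.

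The entries of $\Phi$ have modulus at most one. Each block of $\bar W$ therefore has absolute row sums at most $\alpha n_2n_3\|W\|_\infty$ and absolute column sums at most $\alpha n_1n_3\|W\|_\infty$. By Schur's test, its spectral norm is at most the geometric mean of these two bounds. With \eqref{eq:norm}, this gives
\[
\sqrt{s_r}\,\|W\|\le3.1\sqrt{s_r}\,\alpha n_3\nu\kappa x\le3.1\cdot10^{-5}x .
\]
Counting the nonzero entries in a slice gives
\[
\row{W}\vee\row{W^H}\le\sqrt{\alpha n_1n_2n_3/\nu}\,\|W\|_\infty\le3.1\kappa\sqrt{\alpha n_3\nu}\,x\le0.0099x .
\]
Finally, $\row{P^\perp W}\le\row{W}+\|W\|\le0.01x$, and likewise for $Q^\perp W^H$.
\end{proof}

\section{Proof for Tensor RPCA}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:step}}

We drop the subscript $t$ from $X,E,W,D,Z$. Under $(\mathrm H_t)$, Lemma~\ref{lem:entry} applies with $x=\rho^t$. Thus $X$ has rank $s_r$, both factors have full column rank, and $\|X^{\dagger}\|\le1/0.98$. Also $\|E\|_\infty\le0.1\beta\rho^t$, so Lemma~\ref{lem:noise} applies with $\zeta=3\beta\rho^t$ and $x=\rho^t$. Since $P_t$ and $Q_t$ have rank $s_r$, and $D=E-W$,
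\begin{equation}\label{eq:WD}
\|P_tW\|_F\vee\|WQ_t\|_F\le4\cdot10^{-5}\rho^t,\qquad\|D\|\vee\|P_tD\|_F\le0.02004\rho^t .
\end{equation}

\paragraph{Bound of $d(X_{t+1})$.} Both $X^{\dagger}Z=Q_t-\eta X^{\dagger}D$ and $ZX^{\dagger}=P_t-\eta DX^{\dagger}$ have spectral norm at most $1+0.021\eta$. By Lemma~\ref{lem:product},
\[
P^\perp X_{t+1}=(P^\perp Z)(X^{\dagger}Z),\qquad Q^\perp X_{t+1}^H=(Q^\perp Z^H)(ZX^{\dagger})^H .
\]
Since $Z=(1-\eta)X+\eta\Xs+\eta W$ and $d(\Xs)=0$, \eqref{eq:rules} gives
\begin{equation}\label{eq:rowstep}
d(X_{t+1})\le(1+0.021\eta)\big((1-\eta)d(X)+\eta\,d(W)\big).
\end{equation}
The right side is at most $0.03\rho^t(1+0.021\eta)(1-\frac23\eta)\le0.03\rho^t(1-0.6\eta)\le0.03\rho^{t+1}$.

\paragraph{Bound of $\|E_{t+1}\|_F$.} Substituting $D=E-W$ in \eqref{eq:product} gives
\begin{align*}
E_{t+1}={}&(1-2\eta)P_tEQ_t+(1-\eta)\big(P_tEQ_t^\perp+P_t^\perp EQ_t\big)\\
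&+P_t^\perp EQ_t^\perp+\eta(P_tW+WQ_t)+\eta^2DX^{\dagger}D .
\end{align*}
The three pieces of $E$ in the first line are orthogonal, so that line has Frobenius norm at most $\lambda\|E\|_F$. Next, $P_t^\perp X=0$ and $XQ_t^\perp=0$ imply
\[
P_t^\perp EQ_t^\perp=-P_t^\perp\Xs\Xs^{\dagger}\Xs Q_t^\perp=-P_t^\perp E\Xs^{\dagger}EQ_t^\perp .
\]
This has Frobenius norm at most $\|E\|_F^2\le4\cdot10^{-4}\rho^t$. Finally, $X^{\dagger}=X^{\dagger}P_t$ and \eqref{eq:WD} give
\begin{equation}\label{eq:quad}
\|DX^{\dagger}D\|_F\le\|D\|\,\|X^{\dagger}\|\,\|P_tD\|_F\le4.1\cdot10^{-4}\rho^{2t}.
\end{equation}
Adding these bounds,
\[
\|E_{t+1}\|_F\le\big(0.02\lambda+(4+0.8+4.1)\cdot10^{-4}\big)\rho^t\le0.02(\lambda+0.05)\rho^t .
\]
For $\frac14\le\eta\le\frac34$ we have $\rho-\lambda=0.4\eta\wedge(2-2.6\eta)\ge0.05$, which proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Apply Lemma~\ref{lem:noise} with $E=-\Xs$, $\zeta=\zeta_0$ and $x=1$. This is allowed because $\zeta_0+\|\Xs\|_\infty\le3\kappa\beta$. With $W=\Ss-S_0$, the tensor $X_0$ is the truncated t-SVD of $Z=\Xs+W$.

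The Eckart--Young theorem, applied in each block, gives $\|X_0-Z\|\le\|W\|$. Hence $\|E_0\|\le2\|W\|$. As $\rank E_0\le2s_r$, we get $\|E_0\|_F\le2\sqrt{2s_r}\|W\|\le1.2\cdot10^{-4}$. Moreover, $X_0=ZQ_0=P_0Z$, so
\begin{equation}\label{eq:rowinit}
P^\perp X_0=(P^\perp W)Q_0,\qquad Q^\perp X_0^H=(Q^\perp W^H)P_0 .
\end{equation}
Therefore $d(X_0)\le d(W)\le0.01$. \qed

\subsection{Proof of Theorems~\ref{thm:printed} and~\ref{thm:main}}\label{app:thms}

\paragraph{Theorem~\ref{thm:main}.} Lemmas~\ref{lem:step} and~\ref{lem:init}, together with Lemma~\ref{lem:large} if $\eta>\frac34$, give $(\mathrm H_t)$ for all $t\ge0$. This contains the Frobenius bound. Lemma~\ref{lem:entry} gives $\|E_t\|_\infty\le0.1\beta\rho^t$. Lemma~\ref{lem:noise} then gives $\supp S_{t+1}\subseteq\supp\Ss$ and $\|S_{t+1}-\Ss\|_\infty\le3.1\beta\rho^t$. \qed

\paragraph{Theorem~\ref{thm:printed}.} For $\eta\le\frac{10}{13}$ this is a special case of Theorem~\ref{thm:main}. The following direct argument covers every $\eta$. By \eqref{eq:norm}, each mode-3 tube of $\Ss$ has at most $\alpha n_3\le10^{-5}$ nonzero entries, so $\Ss=0$. Since $\zeta_0\ge\|\Xs\|_\infty$, we get $S_0=0$ and $X_0=\Xs$. Whenever $X_t=\Xs$, \eqref{eq:alg} gives $S_{t+1}=0$ and $D_t=0$, so the factors do not move. All the errors are therefore zero. \qed

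\section{Proof for Large Step Sizes}\label{app:large}

\subsection{Proof of Lemma~\ref{lem:large}}

Here $\rho\ge\frac12$ and $\lambda=2\eta-1\le\rho$. Lemma~\ref{lem:step} gives the required bound on $d(X_{t+1})$, as well as $\|E_{t+1}\|_F\le0.022\rho^{t+1}$. It remains to improve $0.022$ to $0.02$.

Consider the orthogonal projections $\Pi_1A=PAQ^\perp+P^\perp AQ$ and $\Pi_2A=PAQ$. Put
\[
u_j=\rho^{-j}E_j,\quad w_j=\rho^{-j}W_j,\quad v_j=(\Pi_1+\Pi_2)u_j,\quad\delta_j=v_{j+1}-v_j .
\]
For $j\le t+1$ we have $\|u_j\|_F\le0.022$, and Lemma~\ref{lem:entry} gives
\begin{equation}\label{eq:uv}
\|u_j\|_\infty\vee\|v_j\|_\infty\le0.1\beta,\qquad\|u_j-v_j\|_\infty\le0.001\beta\rho^j .
\end{equation}
The set $\Omega=\supp\Ss$ satisfies $|\Omega|\beta^2\le\alpha n_3\nu^2\le10^{-5}$. For $j\le t$, it follows that $\|w_j\|_F\le3.1\beta|\Omega|^{1/2}\le0.01$ and $\|D_j\|_F\le0.03\rho^j$.

\paragraph{Linearization.} The derivation of \eqref{eq:rowstep} is equally valid with the spectral norm in place of $\row{\cdot}$. Starting from \eqref{eq:rowinit} and using $\|W_j\|\le4\cdot10^{-5}\rho^j$, it gives
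\[
\|P^\perp X_j\|\vee\|X_jQ^\perp\|\le1.2\cdot10^{-4}\rho^j\qquad(j\le t+1).
\]
Orthogonal projections of equal rank satisfy $\|P-P_j\|=\|P^\perp P_j\|$. Since $P_j=X_jX_j^{\dagger}$, this norm is at most $1.3\cdot10^{-4}\rho^j$. The same holds for $\|Q-Q_j\|$. In particular, $u_j-v_j=P^\perp P_ju_jQ^\perp$ has Frobenius norm at most $10^{-5}$.

For $j\le t$, rewrite \eqref{eq:product} as
\begin{equation}\label{eq:lin}
\rho u_{j+1}=u_j-\eta(\Pi_1+2\Pi_2)(u_j-w_j)+\eta F_j ,
\end{equation}
where $\rho^jF_j=(P-P_j)D_j+D_j(Q-Q_j)+\eta D_jX_j^{\dagger}D_j$. By \eqref{eq:quad},
\[
\|F_j\|_F\le\big(2.6\cdot0.03+\tfrac89\cdot4.1\big)10^{-4}\rho^j\le4\cdot10^{-4}\rho^j .
\]

\paragraph{Energy inequality.} For $k=1,2$, applying $\Pi_k$ to \eqref{eq:lin} gives
\[
\Pi_k(w_j+F_j/k)=p_k\Pi_k(v_{j+1}+v_j)+q_k\Pi_k\delta_j,
\]
where
\[
p_k=\frac12-\frac{1-\rho}{2k\eta},\qquad q_k=\frac{1+\rho-k\eta}{2k\eta}.
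\]
Here $0<p_1\le p_2\le\frac12$, and $q_k\ge0$ because $\rho\ge2\eta-1$. Take the real inner product with $\Pi_k\delta_j$, discard the $q_k$ term, and sum over $k$ and $j\le t$. The $p_k$ terms telescope. As $\|\delta_j\|_F\le0.044$, we obtain
\begin{equation}\label{eq:energy}
p_1\|v_{t+1}\|_F^2\le\frac12\|v_0\|_F^2+\sum_{j\le t}\re\langle w_j,\delta_j\rangle+\frac{1.8\cdot10^{-5}}{1-\rho}.
\end{equation}

\paragraph{Bound of the sum.} Only positions in $\Omega$ contribute. Fix one, and let $z\ne0$ be the entry of $\Ss$ there. In this paragraph, $u_j,v_j,w_j,\delta_j$ denote the entries at that position. With $z_j=\rho^{-j}z$, we have $w_j=z_j-\cT_{3\beta}(z_j-u_j)$. Let $\tau$ be the least $j\ge0$ with $|z_j|\ge3.1\beta$.

The map $c=\mathrm{id}-\cT_{3\beta}$ is the projection onto a disc, so it is $1$-Lipschitz. Since $w_j=c(z_j-u_j)-c(-u_j)$,
\[
|w_j|\le|z_j|\le3.1\beta\rho^{\tau-1-j}\qquad(j<\tau,\ j\le t).
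\]
For $\tau\le j\le t$, we have $w_j=u_j+3\beta\sgn(z_j-u_j)$. Put $y_j=v_j+3\beta\sgn z$. By \eqref{eq:uv} and the inequality $|\sgn(z_j-u_j)-\sgn z|\le2|u_j|/|z_j|$, we get $|w_j-y_j|\le0.2\beta\rho^{j-\tau}$. Moreover,
\[
\re\langle y_j,\delta_j\rangle=\re\langle y_j,y_{j+1}-y_j\rangle\le\tfrac12\big(|y_{j+1}|^2-|y_j|^2\big),
\]
which telescopes, and $2.9\beta\le|y_j|\le3.1\beta$. Using $|\delta_j|\le0.2\beta$ and $\rho\ge\frac12$, this position contributes at most
\[
\frac{(3.1+0.2)\cdot0.2\,\beta^2}{1-\rho}+\frac{3.1^2-2.9^2}{2}\beta^2\le\frac{\beta^2}{1-\rho}.
\]
The sum in \eqref{eq:energy} is therefore at most $10^{-5}/(1-\rho)$.

\paragraph{Conclusion.} We have $p_1(1-\rho)\ge\frac1{12}$. Indeed, this product equals $0.12\eta$ if $\rho=1-0.6\eta$. It equals $\frac1{12}+\frac{(4\eta-3)(8-9\eta)}{12\eta}$ if $\rho=2\eta-1$. Multiplying \eqref{eq:energy} by $1-\rho$ and using Lemma~\ref{lem:init} gives $\frac1{12}\|v_{t+1}\|_F^2\le3\cdot10^{-5}$. Hence $\|u_{t+1}\|_F\le0.019+10^{-5}<0.02$. \qed

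\subsection{Proof of Proposition~\ref{prop:sharp}}

Choose $n\ge2\cdot10^5$ with $2\eta-1-8/n>\rho$. Let $\Phi=1$, let $C$ be the $n\times n$ cyclic shift, and set
\[
\Xs=\mathbf 1\mathbf 1^T/n,\qquad\Ss=I-C,\qquad\alpha=2/n .
\]
Then \eqref{eq:alpha} holds and $\beta=1/n$.

Suppose that $X=(1+e)\Xs$ and $|e|/n\le\zeta\le3/n$. The residual $D=X+\cT_\zeta(Y-X)-Y$ equals $e/n$ off the support of $\Ss$, and $-\zeta\Ss$ on it. Thus
\[
D\mathbf 1=D^T\mathbf 1=(1-2/n)\,e\,\mathbf 1 .
\]
Taking $e=-1$ shows that $\mathbf 1$ is a left and right singular vector of $Y-S_0$, with singular value $1-2/n$. The other singular values are at most $\|\Ss-S_0\|\le6/n$. Hence $X_0=(1+e_0)\Xs$ with $e_0=-2/n$.

Assume that $\|E_t\|_F\le0.03\rho^t$ for all $t$. If $X_t=(1+e_t)\Xs$, then $|e_t|/n\le\zeta_{t+1}\le3/n$. With $\theta=\eta(1-2/n)$, Lemma~\ref{lem:product} gives $X_{t+1}=(1+e_{t+1})\Xs$, where
\[
e_{t+1}=\frac{(1+e_t-\theta e_t)^2}{1+e_t}-1=e_t\Big(1-2\theta+\frac{\theta^2e_t}{1+e_t}\Big).
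\]
When $|e_t|\le2/n$, the modulus of the last factor is within $8/n$ of $2\eta-1$, and so is less than one. By induction,
\[
\frac2n\ge\|E_t\|_F=|e_t|\ge\frac2n\Big(2\eta-1-\frac8n\Big)^t .
\]
This contradicts the assumption for large $t$. \qed

The thresholds entered only through $|e_t|/n\le\zeta_{t+1}\le3/n$. The same computation therefore applies to the choice $\zeta_0=\|\Xs\|_\infty$, $\zeta_{t+1}=\|E_t\|_\infty$ of \citet{CLY}.

\end{document}
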